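# FROM SHRINKING TO UNBOUNDED MEMORY: A SHARP THRESHOLD IN SEQUENTIAL ERROR DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A detector that follows a verifier through a solution can combine the newest score with earlier ones. For a two-state Markov error process in AR(1) noise, the optimal linear detector is known to put less total absolute weight on history, relative to the current score, as the observation quality $D$ grows. We determine how far this *mass law* extends. We keep the noise model, use infinite history and stationary class weighting, and allow any stationary state with summable autocovariance. The law holds wherever the historical weights share a sign. It also holds, whatever the signs, if the state covariance is diagonally dominant after the noise is whitened. This threshold is sharp. For every dominance ratio $\rho>1$, we construct a sequence of binary states whose total weight stays bounded for $D<2/(\rho-1)$ and tends to infinity for every $D\ge2/(\rho-1)$. In white noise, a weak-signal total weight of at most $3/2$ guarantees the law, and no larger constant does. Finally, when the noise is very persistent, better observations can nearly double the historical weight of a reversible three-state chain.

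## 1 INTRODUCTION

A verifier attaches a noisy score to each step of a mathematical solution. To decide whether the solution is currently in error, a detector may draw on all the scores it has seen. It is natural to expect that a more reliable verifier makes old scores less important.

Anonymous (2027), henceforth the source paper, proves a precise version of this expectation. The error state is a two-state Markov chain, and the noise has correlations $\alpha^{|j|}$. Scale the optimal linear kernel so that the current score has weight one. Then its historical weights share a sign, and their total absolute value, when nonzero, strictly decreases as the scores improve. Individual weights can grow, so this is a statement about the total.

The proof relies on the geometric decay of the class mean gap with the lag. The source paper's extension beyond binary states keeps that assumption, although its own diagnostics find nongeometric gaps and second-order dependence in the labels. We therefore ask: *for which state processes do better observations reduce the total weight of history, and how badly can this fail?*

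We study the stationary-weight objective, for which the optimal kernel is the causal Wiener filter. Its transfer function satisfies a closed differential equation in the noise level. We bound the rate of change of its $\ell^1$ norm through this equation, without a Markov assumption. Throughout, the state has summable autocovariance and the history is infinite.

1. **Common signs suffice.** Theorem 1 shows that the sign law implies the mass law for every such state. This covers all finite reversible chains whose relevant eigenvalues lie in $[0,\alpha]$, or all lie in $[\alpha,1)$.

2. **A sharp threshold.** Theorem 2 proves the mass law under diagonal dominance. Beyond dominance, it locates the exact observation quality at which the mass can become unbounded, even for binary states.

3. **Failure with three states.** Theorem 3 gives reversible three-state chains, in AR(1) noise, whose historical mass rises from nearly one to nearly two. The same happens when the labels of the source paper's symmetric chain are flipped independently with any fixed small probability.

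## 2 RELATED WORK

**Memory laws.** Theorems 1 and 2 of the source paper are the closest results, and we know of no other monotonicity theorem for this mass. They allow every class weight and finite windows, but require a geometric mean gap. We allow any summable mean gap, but require stationary weighting or a sign-symmetric state. Neither set of results contains the other.

**Linear filtering.** The spectral formula for the causal filter is classical (Wiener, 1949), and Lemma 1 is a special case. Positivity of prediction coefficients under completely monotone covariances is also known (see Inoue, 2000). Our sign calculation for reversible chains is a finite version of that fact. Guo et al. (2011) study how estimation *error* varies with signal-to-noise ratio, whereas we study the coefficients. Boche et al. (2022) survey computational obstructions to spectral factorization.

**Inversion in the Wiener algebra.** Our unbounded examples rest on the phenomenon of Wiener & Pitt (1938). Nikolski (1999) studies its quantitative form: the $\ell^1$ norm of an inverse is not controlled by the norm and minimum modulus of a function when their ratio is small. Riesz products are a standard source of such behavior (Brown & Moran, 1974). Lemma 3 is an explicit instance, and we do not claim the phenomenon as new. We realize it with binary states and show that it begins exactly where our monotonicity theorem ends. The realization uses the arcsine law for clipped Gaussians (Van Vleck & Middleton, 1966) and the refresh construction of Jacobs & Lewis (1983).

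## 3 MODEL AND OBJECTIVE

**State and observations.** Let $S_t$ be a stationary real process with autocovariance $c_j$, where $c_0>0$ and $\sum_j|c_j|<\infty$. We call it *binary* if $S_t\in\{-1,1\}$. After division by $D$, the source paper's observations are

$$Y_t=S_t+\xi_t,\qquad \mathbb E[\xi_t\mid S]=0,\qquad \mathbb E[\xi_t\xi_{t'}\mid S]=R\alpha^{|t-t'|},\qquad R=2/D, \tag{1}$$

with $0\le\alpha<1$. Conditioning is on the whole state path.

**Objective and memory.** Let $(a_j)_{j\ge0}$ be the coefficients of the best affine mean-square estimate of $S_t$ from $Y_t,Y_{t-1},\dots$. Lemma 1 shows that $a_0>0$. Define

$$\kappa_j=a_j/a_0,\qquad H(D)=\sum_{j\ge0}|\kappa_j|.$$

This is the source paper's $H_{\rm abs}$, and $H-1$ is the *historical mass*.

For a binary state, $\kappa$ also maximizes the class-weighted SNR at the stationary weight $w=\Pr(S_t=1)$. Indeed, the class mean gap is $2g$, with $g_j=c_j/c_0$. The total covariance $C$ equals $N+c_0gg^{\mathsf T}$, where $N$ is the weighted within-class covariance. Hence $4\langle a,g\rangle^2/\langle a,Na\rangle$ is maximized by $a\propto C^{-1}g$. If $S$ is *sign-symmetric*, meaning that $-S$ has the same law, the two class covariances agree and $\kappa$ is optimal for every $w\in[0,1]$.

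**Whitening.** Applying the filter $1-\alpha z$ turns the noise into white noise of variance $s=R(1-\alpha^2)$. The state spectrum becomes

$$G(z)=|1-\alpha z|^2\sum_{j\in\mathbb Z}c_jz^j=\sum_{j\in\mathbb Z}\gamma_jz^j,\qquad \gamma_j=(1+\alpha^2)c_j-\alpha(c_{j-1}+c_{j+1}),$$

for $|z|=1$. Here $G\ge0$ and $\gamma_0>0$. Define the *dominance ratio*

$$\rho(S)=\frac{2}{\gamma_0}\sum_{j\ge1}|\gamma_j|.$$

The Toeplitz matrix $(\gamma_{j-k})$ is diagonally dominant when $\rho(S)\le1$. The value $\rho(S)=0$ means $c_j=c_0\alpha^{|j|}$, in which case $H\equiv1$. We call every other state *unmatched*.

## 4 TOTAL MEMORY BEYOND TWO STATES

### 4.1 The kernel as a whitening filter

For a Fourier series $F$, let $\|F\|$ be the sum of the absolute values of its coefficients. Let $[F]_0$ be its constant term and $[F]_+$ its part with positive powers. Set

$$\sigma^2=\exp[\log(G+s)]_0,\qquad B=\exp\big(-[\log(G+s)]_+\big)=1+\sum_{j\ge1}b_jz^j,$$

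so that $G+s=\sigma^2/|B|^2$. We use the abbreviations

$$n=\sum_{j\ge1}|b_j|,\qquad \mu^2=\frac{\sigma^2}{s},\qquad \beta=B(\alpha),\qquad \theta=\frac{\beta}{\mu^2}.$$

**Lemma 1 (Kernel formula).** *We have $\mu>1$, $|B|\le\mu$ on the closed unit disc, and $0<\theta\le1/\mu$. The optimal filter is $1-\theta B$, so*

$$\kappa_j=-\frac{\theta b_j}{1-\theta}\quad(j\ge1),\qquad H-1=\frac{\theta n}{1-\theta}. \tag{2}$$

*As $D\downarrow0$, the historical coefficients converge in $\ell^1$ to*

$$\kappa_j(0+)=\frac{\gamma_j}{\gamma_0+\sum_{k\ge1}\gamma_k\alpha^k}, \tag{3}$$

*where the denominator is positive.*

### 4.2 Common signs imply the mass law

**Theorem 1 (Signs control total memory).** *Assume (1), with an unmatched state of summable autocovariance. Suppose that, for each $D$ in an interval, the historical coefficients are all nonnegative or all nonpositive. Then $H$ strictly decreases on that interval.*

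**Proof mechanism.** Write (2) as the product of $\theta/(1-\theta)$ and $n$. Additional noise raises the first factor but can lower the second. Both derivatives are explicit in $B$. For nonnegative weights, we compare them through a variance bound for $\operatorname{Re}B$ under harmonic measure. For nonpositive weights, we use $\|B\|\le\mu$. Appendix B gives both comparisons.

**Corollary 1 (Two families).** *Under the same model, with an unmatched state, the following hold.*

*(a) The historical coefficients are nonpositive at every $D$ if and only if $\gamma_j\le0$ for all $j\ge1$.*

*(b) Let $S$ be a function of a finite, irreducible, aperiodic, reversible Markov chain. Write $c_j=\sum_ip_i\nu_i^{|j|}$, with $p_i>0$ and eigenvalues $\nu_i$. If every $\nu_i\in[\alpha,1)$, the historical coefficients are nonnegative. If every $\nu_i\in[0,\alpha]$, they are nonpositive.*

*When these conditions hold, $H$ strictly decreases on $(0,\infty)$.*

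In white noise, the mass law thus holds for every such chain with nonnegative spectrum, whatever its number of states.

### 4.3 A sharp dominance threshold

The law can hold even when the signs are mixed.

**Theorem 2 (Dominance threshold).** *Assume (1), fix $\alpha\in[0,1)$, and consider states with summable autocovariance.*

*(a) If $0<\rho(S)\le1$, then $H$ strictly decreases on $(0,\infty)$.*

*(b) Write $\rho=\rho(S)$ and $u=s/\gamma_0$. If $u>\rho-1$, then*

$$H(D)\le1+2(u+1+\rho)\sqrt{\frac{u}{u+1-\rho}}. \tag{4}$$

*(c) For every $\rho>1$, there are sign-symmetric binary states $S^{(N)}$, with all $\gamma_j\ge0$, such that as $N\to\infty$,*

$$\rho(S^{(N)})\to\rho,\qquad \gamma_0\to1-\alpha^2,\qquad H_N(0+)\to1+\rho/2.$$

*The sequence $H_N(D)$ is bounded for each $D<2/(\rho-1)$ and tends to infinity for each $D\ge2/(\rho-1)$.*

In part (c), $u\to2/D$. Thus the constant in (a) and the range of validity in (b) are both optimal. The examples work for every class weight.

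They also separate smoothing from cancellation. By (3) and Corollary 1(a), a filter that only subtracts history in the weak-signal limit does so at every quality, and it obeys the mass law. The filters in part (c) only add history in that limit, yet their mass later becomes arbitrarily large.

The threshold can be restated in terms of $H$ itself.

**Corollary 2 (The critical weak-signal mass).** *An unmatched state with summable autocovariance obeys the mass law on $(0,\infty)$ whenever*

$$H(0+)\le\frac{3+\alpha}{2+\alpha}.$$

*If this constant is replaced by any larger one, $\sup_DH(D)$ is unbounded over the Gaussian states satisfying the new bound. Over binary states, it is unbounded once the constant exceeds $3/2$. In white noise, $3/2$ is therefore the exact threshold for both classes.*

**Proof mechanism.** Dominance gives $\|B\|\le\mu$, which is all that the second comparison in Theorem 1 needs. Beyond dominance, we spread the excess correlation over very many lags, using the step distribution of a high-dimensional random walk. The resulting spectrum stays bounded away from zero, but its convolution operator nearly annihilates a bounded sequence. This forces $\|B\|$ to be large. Appendix C gives the construction.

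### 4.4 Three states already break the law

The preceding examples have intricate dependence. A bounded failure needs only one fast mode and one slow mode, on opposite sides of $\alpha$.

**Theorem 3 (Historical mass can double).** *Fix $a,b>0$. For small $\delta>0$, assume (1) with*

$$c_0=a+b,\qquad c_j=b\nu^j\ \ (j\ge1),\qquad \alpha=1-\delta^2,\qquad \nu=1-\delta^3.$$

*As $\delta\downarrow0$, we have $H(0+)\to2$, while $H(D)\to3$ for every fixed $D>0$.*

Two binary models have this covariance.

**A reversible three-state chain.** Take the symmetric transition matrix

$$\nu\begin{pmatrix}1/2&1/2&0\\1/2&1/2&0\\0&0&1\end{pmatrix}+\frac{1-\nu}{3}\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix},$$

and let $S_t=1$ in the first state and $S_t=-1$ otherwise. There is one erroneous state, one fragile clean state and one safe clean state. Here $a=2/3$ and $b=2/9$.

**Brief label flips.** Take the source paper's symmetric chain with persistence $\nu$. Flip each label independently with probability $\eta\in(0,1/2)$, and let $S$ be the result. Then $b=(1-2\eta)^2$ and $a=1-b$. This state is sign-symmetric, so the failure holds for every class weight and every fixed $\eta$, however small.

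With weak scores, the filter essentially subtracts the previous score. With better scores, it subtracts a short average and adds back a long one. Each average has mass close to one.

## 5 DISCUSSION AND CONCLUSION

The mass law does not need a Markov state: common signs or diagonal dominance suffice. But it does not follow from improving the observations alone. Three states can reverse it, and binary states just beyond the dominance threshold can violate it by an arbitrarily large factor.

The results concern AR(1) noise covariance and infinite history, and they make no empirical claim about verifiers. The threshold is sharp as a guarantee over a class of states. Individual states beyond it may still obey the law, as Corollary 1 shows. We do not know whether doubling is the worst behavior of reversible chains with nonnegative spectrum. For binary states and $\alpha>0$, the dominance threshold is exact, but we locate the critical value of $H(0+)$ only between $(3+\alpha)/(2+\alpha)$ and $3/2$.

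## A THE KERNEL AND ITS DERIVATIVE

The norm $\|\cdot\|$ is submultiplicative. By the Wiener–Lévy theorem, a strictly positive function of finite norm has a logarithm and a reciprocal of finite norm. Hence $B$ and $1/B$ have finite norm and are analytic in the disc. The coefficients of $B$ are real, and $B>0$ on $[0,1]$. Also, $n=0$ exactly when $G$ is constant, so $n>0$ for every unmatched state.

### A.1 Proof of Lemma 1

Since $G\ge0$ and $G\not\equiv0$, we have $\sigma^2>s$. On the circle, $|B|^2=\sigma^2/(G+s)\le\mu^2$. The maximum principle then gives $0<\theta\le1/\mu<1$.

Center the observations. The covariance of $\xi_t-\theta\sum_{k\ge0}b_kY_{t-k}$ with $Y_{t-j}$ is the coefficient of $z^j$ in

$$\frac{s-\theta B(z)(G(z)+s)}{|1-\alpha z|^2}=s\,v\,\frac{1-B(\alpha)/B(v)}{(v-\alpha)(1-\alpha v)},\qquad v=1/z.$$

The right side is analytic in $|v|<1$, continuous up to the boundary, and zero at $v=0$. Its coefficients of $z^j$ therefore vanish for $j\ge0$. Thus $\theta B$ is the optimal filter for $\xi_t$, and $1-\theta B$ is the optimal filter for $S_t$. It is unique because the spectrum of $Y$ is bounded away from zero. This proves (2).

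As $s\to\infty$, the logarithmic series gives $B=1-[G]_+/s+O(s^{-2})$ in norm, and $\mu^2=1+\gamma_0/s+O(s^{-2})$. Hence

$$1-\theta=\big(\gamma_0+[G]_+(\alpha)\big)/s+O(s^{-2}).$$

The Poisson integral of $G$ at $\alpha$ is $\gamma_0+2[G]_+(\alpha)\ge0$. So $\gamma_0+[G]_+(\alpha)\ge\gamma_0/2$, and (3) follows. ∎

### A.2 Dependence on the noise level

For $0\le x<1$, let

$$P_x=\sum_{j,k\ge0}b_jb_kx^{|j-k|},\qquad b_0=1.$$

This is the mean of $|B|^2$ under harmonic measure at $x$. In particular, $P_0=\sum_jb_j^2$.

Primes denote derivatives in $s$. In norm, $(\log(G+s))'=1/(G+s)=|B|^2/\sigma^2$. Therefore

$$\sigma^2(\log\sigma^2)'=P_0,\qquad \sigma^2B'=-B\,[|B|^2]_+. \tag{5}$$

Since $[|B|^2]_+(\alpha)=(P_\alpha-P_0)/2$ and $\theta=sB(\alpha)/\sigma^2$, we obtain

$$\sigma^2(\log\theta)'=\mu^2-\tfrac12(P_0+P_\alpha).$$

The function $n(s)$ is locally Lipschitz. For an unmatched state, (2) gives, wherever $n'$ exists,

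$$\sigma^2\big(\log(H-1)\big)'=\Lambda+\frac{\sigma^2n'}{n},\qquad \Lambda=\frac{\mu^2-\frac12(P_0+P_\alpha)}{1-\beta/\mu^2}. \tag{6}$$

Because $s$ decreases with $D$, the mass law follows on any interval where (6) is positive almost everywhere.

## B MONOTONICITY OF TOTAL MEMORY

### B.1 Nonnegative historical coefficients

Suppose $\kappa_j\ge0$ for all $j\ge1$, throughout an interval. Then $b_j\le0$ for $j\ge1$, and $\ell:=B(1)=1-n$ is positive. Evaluate (5) at $z=1$ and use $P_0\le1+n^2$:

$$\sigma^2n'=-\tfrac12\ell(P_0-\ell^2)\ge-\ell n. \tag{7}$$

It remains to prove $\Lambda>\ell$.

On the circle, $\ell\le\operatorname{Re}B\le\mu$. Under harmonic measure at $x\in[0,1)$, the functions $B$ and $B^2$ have the real means $B(x)$ and $B(x)^2$. Hence $\operatorname{Re}B$ and $\operatorname{Im}B$ have equal variances, and

$$P_x=B(x)^2+2\operatorname{Var}(\operatorname{Re}B)\le B(x)^2+2\big(\mu-B(x)\big)\big(B(x)-\ell\big).$$

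The last step is the Bhatia–Davis (2000) bound, obtained by averaging $(\mu-\operatorname{Re}B)(\operatorname{Re}B-\ell)\ge0$. Rearranging,

$$\mu^2-P_x\ge\big(\mu-B(x)\big)\big(\mu-B(x)+2\ell\big)\ge2\ell\big(\mu-B(x)\big).$$

Average this over $x=0$ and $x=\alpha$. Since $0<\beta\le1$ and $2(\mu-1)>1-\mu^{-2}$,

$$\mu^2-\tfrac12(P_0+P_\alpha)\ge\ell(2\mu-1-\beta)>\ell\,(1-\beta/\mu^2).$$

Thus $\Lambda>\ell$, and (7) shows that (6) is positive.

### B.2 A norm condition

**Lemma 2.** *For an unmatched state, (6) is positive at every $s$ where $n'$ exists and $\|B\|\le\mu$.*

*Proof.* Put $y=\|B\|=1+n$. Then

$$\|[|B|^2]_+\|\le\sum_{j>k\ge0}|b_j||b_k|=\tfrac12(y^2-P_0).$$

By (5),

$$\frac{\sigma^2n'}{n}\ge-\Theta,\qquad \Theta:=\frac{y(y^2-P_0)}{2n}.$$

Since $P_0\ge1$, we have $0\le\Theta\le y(y+1)/2<y^2$.

The inequality $\Lambda>\Theta$ is equivalent to $F(\mu^2)>0$, where

$$F(t)=t-\tfrac12(P_0+P_\alpha)-\Theta(1-\beta/t).$$

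For $t\ge y^2$, the bound $\beta\le y$ gives $dF/dt=1-\Theta\beta/t^2>0$. Since $\mu^2\ge y^2$, it suffices to prove $F(y^2)>0$. Using $y^2-\beta=ny+(y-\beta)$, we find

$$F(y^2)=\tfrac12(y^2-P_\alpha)-\frac{\Theta}{y^2}(y-\beta).$$

Separating the terms of $P_\alpha$ that contain $b_0$ gives $P_\alpha\le1+2(\beta-1)+n^2$. Equivalently, $y^2-P_\alpha\ge2(y-\beta)$. Finally, $y-\beta\ge(1-\alpha)n>0$. Hence

$$F(y^2)\ge(y-\beta)\big(1-\Theta/y^2\big)>0.\qquad∎$$

### B.3 Proof of Theorem 1

Under the hypothesis, $B(1)-1=\pm n$ is continuous and never zero. So the common sign is constant on the interval. Section B.1 treats nonnegative coefficients. For nonpositive coefficients, all $b_j\ge0$, so $\|B\|=B(1)\le\mu$ and Lemma 2 applies. ∎

### B.4 Proof of Theorem 2(a) and (b)

Write $\rho=\rho(S)$ and $G+s=(\gamma_0+s)(1+f)$. Then $\|f\|=\rho/(1+u)$, which is less than one when $u>\rho-1$. The series $L=\log(1+f)$ has symmetric coefficients and satisfies

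$$|[L]_0|+2\|[L]_+\|=\|L\|\le-\log(1-\|f\|).$$

We also have $\sigma^2=(\gamma_0+s)e^{[L]_0}$ and $\|B\|\le e^{\|[L]_+\|}$. Therefore

$$\frac{\|B\|^2}{\mu^2}\le\frac{s}{\gamma_0+s}\,e^{2\|[L]_+\|-[L]_0}\le\frac{u}{u+1-\rho}. \tag{8}$$

If $\rho\le1$, this gives $\|B\|\le\mu$ for every $s$, and Lemma 2 proves (a).

For (b), use Jensen's inequality and $G\le(1+\rho)\gamma_0$:

$$\mu^{-2}\le\Big[\frac{s}{G+s}\Big]_0=1-\Big[\frac{G}{G+s}\Big]_0\le1-\frac1{u+1+\rho}.$$

Since $\theta\le1/\mu$, equation (2) gives

$$H-1\le\frac{\|B\|/\mu}{1-1/\mu}\le\frac{2\|B\|/\mu}{1-\mu^{-2}}.$$

Combining this with (8) proves (4). ∎

## C UNBOUNDED MEMORY BEYOND DOMINANCE

We identify a Fourier series with its coefficient sequence and write $*$ for convolution.

### C.1 A test-sequence lower bound

Let $\chi$ be a bounded complex sequence on $\mathbb Z$ with $\chi(0)=1$. Applying $(G+s)^{-1}$ to $(G+s)*\chi$ and evaluating at zero gives

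$$1\le\|(G+s)^{-1}\|\,\|(G+s)*\chi\|_\infty\le\frac{\|B\|^2}{s}\,\|(G+s)*\chi\|_\infty.$$

The maximum principle for $1/B$ gives $\beta\ge\sigma/\sqrt{s+\|G\|}$. Together with $\sigma^2\le s+\|G\|$, this yields $\theta\ge s/(s+\|G\|)$. By (2), $H\ge\theta\|B\|$. Hence

$$H\ge\frac{s^{3/2}}{s+\|G\|}\;\|(G+s)*\chi\|_\infty^{-1/2}. \tag{9}$$

### C.2 A Riesz product with negative approximate eigenvalues

Let $Q=2N+1$ and

$$f_N(z)=\prod_{i=0}^{N-1}\frac{2+z^{Q^i}+z^{-Q^i}}{4}.$$

This function is nonnegative on the circle. Its coefficients form the law of $\phi(\zeta)=\sum_i\zeta_iQ^i$, where the $\zeta_i$ are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. The map $\phi$ is injective on $\{-N,\dots,N\}^N$. Thus $\|f_N\|=1$, and the largest coefficient is $2^{-N}$.

**Lemma 3.** *For each $q\in(0,1)$, there are sequences $\chi_N$ with $\chi_N(0)=\|\chi_N\|_\infty=1$ and $\|f_N*\chi_N+q\chi_N\|_\infty\to0$.*

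*Proof.* Put $\omega=2\log(1/q)+2\pi i$, so that $e^{-\omega/2}=-q$ and $\operatorname{Re}\omega>0$. On $\mathbb Z^N$, define

$$\psi(m)=\exp(-\omega|m|^2/N),$$

where $|\cdot|$ is the Euclidean norm. Let $x=|m|^2/N$ and $X=|m+\zeta|^2/N$. Then

$$\mathbb E\psi(m+\zeta)+q\psi(m)=\mathbb E\big[e^{-\omega X}-e^{-\omega(x+1/2)}\big]. \tag{10}$$

The variable $X$ has mean $x+\frac12$ and variance $(2x+\frac14)/N$. The function $t\mapsto e^{-\omega t}$ is $|\omega|$-Lipschitz on $[0,\infty)$. So (10) has modulus at most $|\omega|\sqrt{(2x+1/4)/N}$.

For $x\ge1$, we also have $X\ge(\sqrt x-1)^2$. The modulus of (10) is then at most $2e^{-\operatorname{Re}\omega\,(\sqrt x-1)^2}$. Use the first bound for $x\le\sqrt N$ and the second for $x>\sqrt N$. This shows that (10) tends to zero uniformly in $m$.

Now set $\psi$ to zero outside $\{-(N-1),\dots,N-1\}^N$. This changes it by at most $e^{-N\operatorname{Re}\omega}$. The truncated function and its convolution with the law of $\zeta$ are both supported where $\phi$ is injective. Let $\chi_N$ be the pushforward of the truncated function under $\phi$. Pushforward under the additive map $\phi$ commutes with convolution, which proves the lemma. ∎

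### C.3 Proof of Theorem 2(c)

**Binary realization.** Put $\lambda=\rho(1+\alpha)/(1-\alpha)$. Let $W_t$ be a centered stationary Gaussian process with spectrum $1+\frac\pi2\lambda f_N$, and set $V_t=\operatorname{sign}W_t$. The signs of two centered Gaussians with correlation $r$ have covariance $\frac2\pi\arcsin r$. At nonzero lags, the correlations of $W$ are nonnegative and $O(2^{-N})$. Hence $V$ has spectrum $1+v(z)$, where

$$v_0=0,\qquad v_j\ge0,\qquad \max_jv_j\to0,\qquad \|v-\lambda f_N\|\to0.$$

Independently of $V$, mark each time with probability $1-\alpha$, the marks being independent. Let $S_t$ be the value of $V$ at the last marked time at or before $t$. This state is stationary, binary and sign-symmetric.

To compute its covariance, put

$$h_j=(1-\alpha)^2\sum_{k,l\ge0}\alpha^{k+l}v_{j-k+l}.$$

Fix $j\ge0$. With probability $\alpha^j$, no time in $(0,j]$ is marked, and $S_j=S_0$. The other outcomes contribute the terms of $h_j$ with $k<j$. The terms with $k\ge j$ sum to $\alpha^jh_0$. Thus $c_j=(1-h_0)\alpha^{|j|}+h_j$, and

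$$G=(1-\alpha^2)(1-h_0)+(1-\alpha)^2v,\qquad 0\le h_0\le\max_jv_j\to0.$$

In particular, all $\gamma_j\ge0$, and

$$\big\|G-(1-\alpha^2)(1+\rho f_N)\big\|\to0. \tag{11}$$

This gives $\gamma_0\to1-\alpha^2$ and $\rho(S^{(N)})\to\rho$. Since $\max_{j\ge1}\gamma_j\to0$, equation (3) gives $H_N(0+)\to1+\rho/2$.

**The critical quality.** If $D<2/(\rho-1)$, then $u\to R>\rho-1$, and (4) shows that $H_N(D)$ is bounded.

If $D\ge2/(\rho-1)$, then $1+R\le\rho$. For every $q\in(0,1)$, Lemma 3 and (11) give

$$\limsup_N\|(G+s)*\chi_N\|_\infty\le(1-\alpha^2)\,|1+R-\rho q|.$$

The right side can be made arbitrarily small by choosing $q$ near $(1+R)/\rho\in(0,1]$. Since $\|G\|$ is bounded, (9) gives $H_N(D)\to\infty$. ∎

### C.4 Proof of Corollary 2

Write $h=H(0+)-1$, and let $d$ be the denominator in (3). Then $\sum_{j\ge1}|\gamma_j|=hd$ and $\gamma_0\ge d(1-\alpha h)$. If $h\le1/(2+\alpha)$, it follows that $\rho(S)\le2h/(1-\alpha h)\le1$. Theorem 2(a) gives the mass law.

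The binary statement is Theorem 2(c) with $\rho$ close to one.

For the Gaussian statement, fix $\varepsilon>0$. Take the state with spectrum $G/|1-\alpha z|^2$, where

$$G(z)=|1+z|^2+\varepsilon f_N(z^{2N}).$$

By (3), $H_N(0+)\to1+(1+\varepsilon/2)/(2+\alpha)$. Choose $D$ so that $s=\varepsilon/2$. Take $\chi_N$ from Lemma 3 with $q=1/2$, and define

$$\chi(2Nk+j)=(-1)^j\cos^2\!\Big(\frac{\pi j}{2N}\Big)\chi_N(k),\qquad |j|\le N.$$

This is consistent at $j=\pm N$, where it vanishes. The sequence $(-1)^m\chi(m)$ has increments of modulus at most $\pi/(2N)$. Hence $\||1+z|^2*\chi\|_\infty\le\pi/N$. The remaining part of $G+s$ acts only on the index $k$, and contributes at most $\varepsilon\|f_N*\chi_N+\chi_N/2\|_\infty\to0$. By (9), $H_N(D)\to\infty$. Since $\varepsilon$ is arbitrary, the constant is optimal. ∎

## D REVERSIBLE STATES

### D.1 Proof of Corollary 1

**Part (a).** Necessity follows from (3). Conversely, suppose $\gamma_j\le0$ for all $j\ge1$. Write $G+s=(\gamma_0+s)(1-f)$, where $f$ has nonnegative coefficients. Then $\|f\|=f(1)<1$, because $G(1)+s>0$. So $-\log(1-f)$ has nonnegative coefficients, and so does $B$. Now apply (2).

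**Part (b).** For $j\ge1$,

$$\gamma_j=\sum_ip_i(\nu_i-\alpha)(1-\alpha\nu_i)\nu_i^{j-1}. \tag{12}$$

If every $\nu_i\in[0,\alpha]$, part (a) applies.

Suppose instead that every $\nu_i\ge\alpha$. An eigenvalue equal to $\alpha$ adds a positive constant to $G$, which we absorb into $s$. List the other distinct eigenvalues as $\alpha<\nu_1<\dots<\nu_k$. Then

$$G(z)+s=s+\sum_{i=1}^kp_i(1-\nu_i^2)\frac{(1-\alpha z)(z-\alpha)}{(1-\nu_iz)(z-\nu_i)}.$$

On the real axis, this function is positive at $\alpha$. It tends to $-\infty$ just below each $\nu_i$, and to $+\infty$ just above. It therefore has zeros

$$\alpha<\tau_1<\nu_1<\tau_2<\dots<\tau_k<\nu_k.$$

Multiplication by $\prod_i(1-\nu_iz)(1-\nu_i/z)$ gives a polynomial of degree at most $k$ in $z+1/z$. These zeros thus determine the factorization:

$$B(z)=\prod_i\frac{1-\nu_iz}{1-\tau_iz}=1-\sum_i\frac{l_iz}{1-\tau_iz},\qquad l_i=(\nu_i-\tau_i)\prod_{j\ne i}\frac{\tau_i-\nu_j}{\tau_i-\tau_j}.$$

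Interlacing gives $l_i>0$. Hence $b_j<0$ and $\kappa_j>0$ for all $j\ge1$. In each case, Theorem 1 gives the mass law. ∎

### D.2 Proof of Theorem 3

**The weak-signal limit.** Apply (12) to the eigenvalues $0$ and $\nu$. With $e=b(\nu-\alpha)(1-\alpha\nu)=O(\delta^4)$,

$$\gamma_1=-a\alpha+e,\qquad \sum_{j\ge2}|\gamma_j|=\frac{e\nu}{1-\nu}=O(\delta).$$

The denominator in (3) is $a+b(1-\alpha\nu)\to a$. Thus $H(0+)\to2$.

**Fixed quality.** Put $x=(1-z)^2/z$, so that $(1-\tau z)(1-\tau/z)=(1-\tau)^2-\tau x$. Then

$$G+s=R(1-\alpha^2)+(\delta^4-\alpha x)\Big(a+\frac{b(1-\nu^2)}{\delta^6-\nu x}\Big).$$

Locally uniformly in $k>0$, the ratio $(G+s)/\delta^2$ tends to $2R-ak$ at $x=k\delta^2$, and to $2R-2b/k$ at $x=k\delta^5$. By the intermediate value theorem, there are zeros

$$x_1\sim(2R/a)\,\delta^2,\qquad x_2\sim(b/R)\,\delta^5.$$

These are all the zeros, since $(\delta^6-\nu x)(G+s)$ is quadratic in $x$. Define $\tau_i\in(0,1)$ by $(1-\tau_i)^2/\tau_i=x_i$. Then

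$$B(z)=\frac{1-\nu z}{(1-\tau_1z)(1-\tau_2z)},\qquad 1-\tau_1\asymp\delta,\qquad 1-\tau_2\asymp\delta^{5/2}.$$

The rational identity $(G(z)+s)B(z)B(1/z)=\sigma^2$, evaluated at the zero $z=\alpha$ of $G$, gives

$$\theta=\frac1{B(1/\alpha)}=\frac{(\alpha-\tau_1)(\alpha-\tau_2)}{\alpha(\alpha-\nu)}\sim1-\tau_1\to0.$$

By partial fractions,

$$\theta B=\frac{\theta(\nu-\tau_1)}{(\tau_2-\tau_1)(1-\tau_1)}\cdot\frac{1-\tau_1}{1-\tau_1z}-\frac{\theta(\nu-\tau_2)}{(\tau_2-\tau_1)(1-\tau_2)}\cdot\frac{1-\tau_2}{1-\tau_2z}.$$

Both prefactors tend to one. The two series are geometric probability distributions on the lags. The first has mass $1-o(1)$ below lag $\delta^{-2}$, and the second has mass $1-o(1)$ above it. Hence $\theta\|B\|\to2$. Since $\theta\to0$, equation (2) gives $H(D)\to3$. ∎
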